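# A Short Convergence Proof for the Inverse-Adjusted Best Response Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Caruso, Ceparano and Morgan introduced a non-convex relaxation of the best response algorithm for smooth two-player games in Hilbert spaces in which the composition of the best responses is Lipschitz and strongly monotone with a constant greater than one. Their main theorem states that in finite dimensions, under uniform strong concavity, a monotonicity condition on the second derivatives and bounds on the Taylor remainders, the algorithm still converges when the best responses are computed by the local variation method.

We give a short proof of this theorem, together with the uniqueness and convergence results in Hilbert spaces on which it rests. One inequality treats the exact and the numerical algorithm at once, and the step lengths need only tend to zero. As in the original proof, the remainder bounds must hold at the steps that the method tests. An example shows that bounds on arbitrary point-dependent neighbourhoods are not enough. We also recover the original rates of convergence, except in one borderline case, where a second example shows that they can fail.

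**Keywords:** Nash equilibrium; best response algorithm; non-convex relaxation; inexact iteration; local variation method; error bound.

## 1 Introduction

Best response iterations converge to a Nash equilibrium when the composition $\rho$ of the two best response functions is a contraction. See Cherruault and Loridan [9] for zero-sum games and Li and Başar [11] for non zero-sum ones. Relaxed iterations can dispense with this assumption, as shown by Morgan [12] for zero-sum games and by Başar [1] for linear best responses.

Caruso, Ceparano and Morgan [3], extending their work on weighted potential games [2], considered games in which $\rho$ is strongly monotone with a constant greater than one. They proved that the equilibrium exists and is unique [3, Theorem 2.1] and that a non-convex relaxation converges to it [3, Theorem 3.1]. From these results they derived the convergence of a derivative-free numerical version in finite dimensions [3, Theorem 4.2], which we call the main theorem. Later papers treat general affine relaxations [4] and bilevel problems [5].

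This note proves all three results without using any lemma of [3]. The original proof follows the numerical sequence alongside the exact one and links them through five auxiliary sequences. We measure each iterate against the equilibrium itself. Table 1 lists what this removes.

**Table 1: The two proofs**

| Task | In [3] | Here |
|---|---|---|
| Convergence | Separate proofs for the exact and numerical algorithms | One inequality, (5) |
| Comparison sequences | The exact sequence and five auxiliary ones | None |
| Accumulated errors | Cauchy products of series, so errors must be summable | An upper limit, so errors need only vanish |
| Local variation method | Two lemmas and a transfer theorem | One implication, (7) |
| Error bounds | Three further computations | Iteration of (5) |

The ingredients are classical.

- The contraction estimate of Section 2 is Zarantonello's computation [15]. It is used in the same way in [2, 3], and we claim no simplification of that step.
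- Inequality (5) is the argument behind Ostrowski's theorem on the stability of contractions under errors [13]. Rabbani, Mojahed and Nazari [14, Theorem 4] recently applied it to a projected gradient scheme with an inexact response map.
- The gradient estimate for the local variation method is the one in [3, Lemma 4.2], which goes back to Cherruault [8]. It is standard in direct search [10].

Our contribution is the shorter route through these ingredients, the weaker hypotheses it allows, and two examples that delimit the statements. Besides elementary calculus, we use the implicit function theorem, Banach's fixed point theorem and one basic fact on self-adjoint operators. All numbering and all comparisons refer to the March 2020 working paper [3]. We have not examined the proofs in its journal version or in [4, 5].

Section 2 deals with uniqueness, Section 3 with exact and inexact iterations in Hilbert spaces, and Section 4 with the numerical algorithm. The proof of the main theorem ends in Section 4.2. Rates and examples follow in Sections 4.3 and 4.4.

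## 2 Uniqueness of the Nash equilibrium

Consider a game $\Gamma=\{2,X,Y,F,G\}$, where $X$ and $Y$ are nonzero real Hilbert spaces, identified with their duals. Player 1 maximizes $F(x,y)$ over $x\in X$, and player 2 maximizes $G(x,y)$ over $y\in Y$. Subscripts $x,y$ on $F$ and $G$ denote partial derivatives.

### 2.1 Assumptions

**Definition 2.1.** The game $\Gamma$ belongs to the class $\mathcal H$ if $F$ and $G$ are of class $C^2$, the operators $F_{xx}$ and $G_{yy}$ have bounded inverses at every point, and
$$M_1:=-F_{xx}^{-1}\,D_y(F_x),\qquad M_2:=-G_{yy}^{-1}\,D_x(G_y)$$
satisfy $\lambda_i:=\sup_{X\times Y}\|M_i\|<\infty$ for $i=1,2$. We put $\lambda:=\lambda_1\lambda_2$.

The next two hypotheses are also those of [3].

$(\mathscr H_1)$ Each $F(\cdot,y)$ has a unique maximizer $r_1(y)$, and each $G(x,\cdot)$ has a unique maximizer $r_2(x)$.

$(\mathscr H_2)$ For some $\gamma>1$, the map $\rho:=r_1\circ r_2$ satisfies
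$$(\rho(x)-\rho(x'),x-x')\ge\gamma\|x-x'\|^2\qquad\text{for all }x,x'\in X.$$

**Lemma 2.1.** *Let $\Gamma\in\mathcal H$ satisfy $(\mathscr H_1)$. Then $r_i$ is of class $C^1$ and $\lambda_i$-Lipschitz for $i=1,2$, with*
$$Dr_1(y)=M_1(r_1(y),y),\qquad Dr_2(x)=M_2(x,r_2(x)).$$

*Proof.* For a bounded self-adjoint operator $A$, the number $\sup_{\|h\|=1}(Ah,h)$ belongs to the spectrum of $A$. Hence the continuous function $(x,y)\mapsto\sup_{\|h\|=1}(F_{xx}(x,y)h,h)$ never vanishes. It is nonpositive at $(r_1(y),y)$, so by connectedness it is negative everywhere. Thus $F(\cdot,y)$ is concave, and $r_1(y)$ is the only zero of $F_x(\cdot,y)$. The implicit function theorem gives the regularity and the derivative of $r_1$, and the mean value inequality gives the Lipschitz bound. The same argument applies to $r_2$. ∎

### 2.2 Uniqueness theorem

Under $(\mathscr H_1)$–$(\mathscr H_2)$, the map $\rho$ is $\lambda$-Lipschitz, so $\lambda\ge\gamma$ and $D:=\lambda^2-2\gamma+1\ge(\gamma-1)^2>0$. Put
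$$\nu:=\frac{\lambda^2-\gamma}{D}>1,\qquad k:=\sqrt{\frac{\lambda^2-\gamma^2}{D}},\qquad I:=\,]1,2\nu-1[\,=\Big]1,\frac{\lambda^2-1}{D}\Big[,$$
and, for $\delta>1$,
$$g^\delta(x):=\delta x-(\delta-1)\rho(x),\qquad \kappa(\delta):=\sqrt{k^2+D(\delta-\nu)^2}.$$
The least value of $\kappa$ is $\kappa(\nu)=k$.

**Theorem 2.1.** *Let $\Gamma\in\mathcal H$ satisfy $(\mathscr H_1)$–$(\mathscr H_2)$, and let $\delta\in I$. Then $g^\delta$ is a contraction with constant $\kappa(\delta)<1$. The game has exactly one Nash equilibrium $(\bar x,\bar y)$, where $\bar x$ is the fixed point of $g^\delta$ and $\bar y=r_2(\bar x)$.*

*Proof.* Expanding the square gives
$$\|g^\delta(x)-g^\delta(x')\|^2\le\big[\delta^2-2\delta(\delta-1)\gamma+(\delta-1)^2\lambda^2\big]\,\|x-x'\|^2. \tag{1}$$
The bracket equals $k^2+D(\delta-\nu)^2$. It takes the value $1$ at $\delta=1$, so it is less than $1$ on $I$. By Banach's theorem, $g^\delta$ has exactly one fixed point. Finally, $(x,y)$ is an equilibrium if and only if $y=r_2(x)$ and $\rho(x)=x$, and the latter equation is equivalent to $g^\delta(x)=x$. ∎

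## 3 Theoretical approximation of the Nash equilibrium

We allow errors in the best responses from the outset. Take $x_0\in X$ and arbitrary points $y_n\in Y$ and $u_n\in X$ for $n\ge1$, and set
$$x_n:=\delta x_{n-1}-(\delta-1)u_n. \tag{2}$$
The errors of the two players at step $n$ are
$$a_n:=\|u_n-r_1(y_n)\|,\qquad b_n:=\|y_n-r_2(x_{n-1})\|.$$

**Theorem 3.1.** *Let $\Gamma\in\mathcal H$ satisfy $(\mathscr H_1)$–$(\mathscr H_2)$, and let $\delta\in I$. Write $\kappa=\kappa(\delta)$ and $\eta_n=(\delta-1)(a_n+\lambda_1b_n)$. Then, for $n\ge1$ and with the convention $0^0=1$,*
$$\|x_n-\bar x\|\le\kappa^n\|x_0-\bar x\|+\sum_{j=1}^n\kappa^{n-j}\eta_j, \tag{3}$$
$$\|y_n-\bar y\|\le\lambda_2\|x_{n-1}-\bar x\|+b_n. \tag{4}$$
*If $a_n\to0$ and $b_n\to0$, then $(x_n,y_n)\to(\bar x,\bar y)$ in norm, and both payoffs converge to their equilibrium values.*

*Proof.* By Lemma 2.1,
$$\|x_n-g^\delta(x_{n-1})\|=(\delta-1)\,\|u_n-r_1(r_2(x_{n-1}))\|\le\eta_n.$$
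Since $g^\delta$ is a $\kappa$-contraction fixing $\bar x$, the distances $\Delta_n:=\|x_n-\bar x\|$ satisfy
$$\Delta_n\le\kappa\Delta_{n-1}+\eta_n. \tag{5}$$
Iterating gives (3). Inequality (4) holds because $\bar y=r_2(\bar x)$ and $r_2$ is $\lambda_2$-Lipschitz.

Now let $a_n,b_n\to0$. By (3), $\ell:=\limsup\Delta_n$ is finite, and by (5), $\ell\le\kappa\ell$. Hence $\ell=0$. Then $y_n\to\bar y$ by (4), and the payoffs converge by continuity. ∎

**Remark 3.1.** The exact Inverse-Adjusted Best Response Algorithm is the case $x_0=r_1(y_0)$ and $a_n=b_n=0$, so Theorem 3.1 contains [3, Theorem 3.1]. In this case $\Delta_0\le\|x_1-x_0\|+\kappa\Delta_0$. Therefore (3) and (4) give the bounds of [3, Proposition 3.1]:
$$\|x_n-\bar x\|\le\frac{\kappa^n}{1-\kappa}\|x_1-x_0\|,\qquad \|y_{n+1}-\bar y\|\le\frac{\lambda_2\kappa^n}{1-\kappa}\|x_1-x_0\|.$$

## 4 Numerical approximation of the Nash equilibrium

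From now on $X$ and $Y$ have finite dimensions $p$ and $q$. As in [3], we fix orthonormal bases, which identify them with $\mathbb R^p$ and $\mathbb R^q$. Define the remainders
$$R_F(x,y;h):=F(x+h,y)-F(x,y)-(F_x(x,y),h),$$
$$R_G(x,y;h):=G(x,y+h)-G(x,y)-(G_y(x,y),h).$$
We use three assumptions.

$(\mathscr A_1)$ Each payoff is strongly concave in its own variable, uniformly in the other. That is, there are $m_F,m_G>0$ such that $R_F\le-m_F\|h\|^2$ and $R_G\le-m_G\|h\|^2$ everywhere.

$(\mathscr A_2)$ For some $\gamma>1$, we have $(M_1(x',y)M_2(x,y)h,h)\ge\gamma\|h\|^2$ for all $x,x',h\in X$ and $y\in Y$.

$(\mathscr A_3)$ There is a function $\omega\colon\,]0,\infty[\,\to[0,\infty]$, with $\omega(\epsilon)\to0$ as $\epsilon\to0$, such that $|R_F|$ and $|R_G|$ are at most $\|h\|\,\omega(\|h\|)$ for all $x$, $y$ and $h\ne0$.

The first two are the assumptions of the same name in [3]. In place of the third, [3] requires, for some $\alpha,\beta>1$,
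$$|R_F|\le A_1\|h\|^\alpha+A_0\|h\|^{\alpha+1},\qquad |R_G|\le B_1\|h\|^\beta+B_0\|h\|^{\beta+1}. \tag{6}$$
If (6) holds for all $x,y$ and all $h$ in a fixed ball about $0$, then $(\mathscr A_3)$ holds. Remark 4.1 discusses the range of $h$.

### 4.1 The local variation method

The method is due to Chernous'ko [7]. Given $f\colon\mathbb R^N\to\mathbb R$, a starting point and a range $\epsilon>0$, it runs cyclically through the basis vectors $e_1,\dots,e_N$. At each one it replaces the current point $z$ by a point of $\{z,z+\epsilon e_i,z-\epsilon e_i\}$ where $f$ is largest, keeping $z$ if no strict improvement is available. It stops after a full sweep without a move. Its output is therefore *$\epsilon$-stationary*: $f(z\pm\epsilon e_i)\le f(z)$ for all $i$.

**Lemma 4.1.** *Let $f$ be differentiable, and suppose that $R(z;h):=f(z+h)-f(z)-(\nabla f(z),h)\le-m\|h\|^2$ for all $z,h$, where $m>0$. Then $f$ has a unique maximizer $z^*$, the method stops, and every $\epsilon$-stationary point $z$ satisfies*
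$$\|z-z^*\|\le\frac{\sqrt N}{m\epsilon}\,\max_{i,\pm}|R(z;\pm\epsilon e_i)|.$$

*Proof.* The hypothesis and the Cauchy–Schwarz inequality give
$$f(z')\ge f(z)\quad\Longrightarrow\quad\|z'-z\|\le\|\nabla f(z)\|/m. \tag{7}$$
So the sets $\{f\ge f(z)\}$ are compact, and a maximizer $z^*$ exists. It is unique by (7) with $z=z^*$. The method stays in the intersection of one such set with a translate of $\epsilon\mathbb Z^N$. This intersection is finite and each move increases $f$, so the method stops.

Stationarity says that $\pm\epsilon\,\partial_if(z)\le-R(z;\pm\epsilon e_i)$ for all $i$. Hence $\epsilon\|\nabla f(z)\|\le\sqrt N\max_{i,\pm}|R(z;\pm\epsilon e_i)|$. Now apply (7) with $z'=z^*$. ∎

### 4.2 The numerical algorithm

Fix $\delta>1$, positive ranges $(\epsilon_n)_{n\ge0}$ and a point $(\tilde x_0,y_0)\in X\times Y$.

*(Step 0)* Apply the local variation method with range $\epsilon_0$ to $F(\cdot,y_0)$, starting at $\tilde x_0$. Call the output $x_0$.

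*(Step $n$)* Apply it with range $\epsilon_n$ to $G(x_{n-1},\cdot)$, starting at $y_{n-1}$, and call the output $y_n$. Then apply it with the same range to $F(\cdot,y_n)$, starting at $x_{n-1}$, and call the output $u_n$. Define $x_n$ by (2).

The algorithm of [3, Theorem 4.2] is the case $\delta=\nu$ and $\epsilon_n=\epsilon_0/2^n$.

**Theorem 4.1.** *Let $\Gamma\in\mathcal H$ be finite dimensional and satisfy $(\mathscr A_1)$–$(\mathscr A_3)$. Let $\delta\in I$ and $\epsilon_n\to0$. Then, from every initial point, the algorithm is well defined and $(x_n,y_n)$ converges to the unique Nash equilibrium. Moreover, (3) and (4) hold with*
$$a_n\le\frac{\sqrt p}{m_F}\,\omega(\epsilon_n),\qquad b_n\le\frac{\sqrt q}{m_G}\,\omega(\epsilon_n). \tag{8}$$

*Proof.* Lemma 4.1 shows that $(\mathscr H_1)$ holds, that every step terminates, and that (8) holds. By Lemma 2.1,
$$D\rho(x)=M_1(\rho(x),r_2(x))\,M_2(x,r_2(x)),$$
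so integrating $(\mathscr A_2)$ along a segment gives $(\mathscr H_2)$. Since $a_n,b_n\to0$ by (8), Theorem 3.1 applies. ∎

**Remark 4.1.** The statement of [3, Theorem 4.2] asks for (6) on neighbourhoods of $h=0$ that may depend on $(x,y)$. Its proof, through [3, (41)–(42)], applies (6) with $h=\pm\epsilon_ne_i$ at each computed stationary point. It thus takes the neighbourhoods to contain these increments.

Our proof uses $(\mathscr A_3)$ only at the same points and increments, and for convergence only when $n$ is large. It therefore covers every case that the original proof covers. If the neighbourhoods are allowed to be arbitrarily small, the statement is false, as Example 4.1 shows.

### 4.3 Error bounds and rates of convergence

Inequalities (3), (4) and (8) are explicit error bounds. The asymptotic rate can be bounded independently of $\omega$.

**Proposition 4.1.** *Under the assumptions of Theorem 4.1, let $\delta=\nu$ and $\epsilon_n=\epsilon_0/2^n$. Then*
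$$\|x_n-\bar x\|+\|y_n-\bar y\|=\begin{cases}O(k^n+2^{-n})&\text{if }k\ne1/2,\\ O(n2^{-n})&\text{if }k=1/2.\end{cases}$$
*In particular, the convergence is R-linear.*

*Proof.* The sequences $(x_n)$ and $(y_n)$ are bounded, and by (2) so is $(u_n)$. The second derivatives of $F$ and $G$ are bounded on bounded sets. By Taylor's formula, the remainders in Lemma 4.1 are then $O(\epsilon_n^2)$ at step $n$, so $a_n,b_n=O(\epsilon_n)$. Insert this in (3) and (4), and sum the geometric progression $\sum_{j=1}^nk^{n-j}2^{-j}$. ∎

**Remark 4.2.** Propositions 4.1–4.3 of [3] assert R-linear convergence, with
$$\|x_n-\bar x\|=O(k^n+2^{-(\alpha-1)n}),\qquad \|y_n-\bar y\|=O(k^n+2^{-(\alpha-1)n}+2^{-(\beta-1)n}).$$
Conditions $(\mathscr A_1)$ and (6) force $\alpha,\beta\le2$. Both estimates therefore follow from Proposition 4.1 unless $k=1/2$ and $\alpha=2$. In that case the constants in [3, (80)] have a zero denominator, and Example 4.2 shows that the factor $n$ can be necessary.

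**Remark 4.3.** The derivation of $a_n,b_n=O(\epsilon_n)$ above needs only that the iterates and ranges be bounded. Hence the convergence in Theorem 4.1 holds without $(\mathscr A_3)$ whenever $(x_n,y_n)$ is bounded.

### 4.4 Two examples

These examples justify Remarks 4.1 and 4.2. They play no part in the proofs above. In both, $\delta=\nu$ and $\epsilon_n=\epsilon_0/2^n$.

**Example 4.1** (point-dependent neighbourhoods are not enough). Let $X=\mathbb R$ and $Y=\mathbb R^2$. For $y=(y',y'')$ put $s=2x-y'-y''$ and $d=y'-y''$, and define
$$F=-(x-y'-y'')^2,\qquad G=-s^2-d^2-e^{\psi},\qquad \psi=s+4\sqrt{d^2+e^{-2s}}.$$
Since $\psi$ is convex, $G$ is a smooth strongly concave function of $y-(x,x)$. Thus $M_2h=(h,h)$ and $M_1(h',h'')=h'+h''$. The game belongs to $\mathcal H$ and satisfies $(\mathscr A_1)$–$(\mathscr A_2)$, with $\lambda=\gamma=\nu=2$. By smoothness, (6) holds with $\alpha=\beta=3/2$, $A_1=B_1=1$ and $A_0=B_0=0$ on a neighbourhood of $h=0$ depending on $(x,y)$.

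Take $\tilde x_0=1$, $y_0=0$ and $\epsilon_0=3$, so that $x_0=1$. We claim that
$$y_n=0\quad\text{and}\quad x_n\ge\tfrac34+2^{n-2}\qquad\text{for all }n\ge0.$$
Suppose this holds for $n-1$. At $(x_{n-1},0)$ we have $d=0$ and $s\epsilon_n\ge3/4>2/e\ge2se^{-s}$, so $4e^{-s}<2\epsilon_n$.

A trial move of $y$ changes $s$ and $d$ by $\pm\epsilon_n$. It raises $\psi$ by at least $3\epsilon_n-4e^{-s}>\epsilon_n$, and so raises $e^\psi$ by more than $e^s\epsilon_n>2s\epsilon_n$. It lowers $s^2+d^2$ by less than $2s\epsilon_n$. Every trial move therefore decreases $G$, and $y_n=0$.

It follows that $u_n$ is $\epsilon_n$-stationary for $-x^2$, so $|u_n|\le\epsilon_n/2\le3/4$. Then $x_n=2x_{n-1}-u_n\ge\frac34+2^{n-2}$. This proves the claim, and the algorithm diverges.

**Example 4.2** (the factor $n$ can be necessary). Let $X=\mathbb C$ and $Y=\mathbb C^2$, with real and imaginary parts as coordinates. Put $w=4+i\sqrt3$ and, for a large constant $c\ge2$,
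$$F=-|x-w(y'+y'')|^2,\qquad G=-|y'+y''-x|^2-(2c-1)|y'-y''|^2.$$
All the assumptions hold, and (6) is valid everywhere with $\alpha=\beta=2$. The equilibrium is $0$ and $\rho(x)=wx$. We have $\lambda^2=19$, $\gamma=4$, $\nu=5/4$ and $k=1/2$. Also $g^\nu(x)=\zeta x$, where $\zeta=\frac12e^{-i\pi/3}$.

Take $\epsilon_0=1$ and $y_0=(t,t)$. In what follows, the $O$-constants are absolute. A sweep of range $\epsilon$ for $G$ preserves the equality $y'=y''$ and acts separately on the real and imaginary parts of $y'+y''-x$. A part of modulus greater than $c\epsilon$ moves by $2\epsilon$ towards $0$, and any other part stays fixed.

Put $s_n=y_n'+y_n''-x_{n-1}$, and let $P_n$ be the projection onto the square $[-c\epsilon_n,c\epsilon_n]^2$. Since $u_n=r_1(y_n)+O(\epsilon_n)$, we obtain
$$s_n=O(c\epsilon_n),\qquad x_n=\zeta x_{n-1}-\tfrac w4s_n+O(\epsilon_n).$$
For $n\ge2$, using $\zeta^{-1}-1=i\sqrt3$, we also obtain
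$$s_n=P_n(v_n)+O(\epsilon_n),\qquad v_n:=s_{n-1}+x_{n-2}-x_{n-1}=i\sqrt3\,x_{n-1}+O(c\epsilon_n).$$

Suppose that $2^{n-1}|x_{n-1}|\ge c^2$. For large $c$, the point $v_n$ lies outside the square, so $|P_n(v_n)|\ge c\epsilon_n$. The projection $P_n$ turns a vector by at most $45^\circ$, the arguments of $-iw$ and $\zeta$ differ by less than $7^\circ$, and $|w|>4$. The error terms are of relative size $O(1/c)$. Hence, for large $c$, the vector $x_n-\zeta x_{n-1}$ has modulus at least $c\epsilon_n$ and makes an angle of less than $60^\circ$ with $\zeta x_{n-1}$. Consequently
$$2^n|x_n|\ge2^{n-1}|x_{n-1}|+c/2.$$
Since $x_1=2\zeta wt+O(c)$, the supposition holds for $n=2$ when $t$ is large, and then for all $n\ge2$ by induction. Thus $|x_n|\ge\frac c2\,n2^{-n}$ for all $n\ge1$. Because $y_n'+y_n''=x_{n-1}+s_n$, neither $x_n$ nor $y_n$ is $O(2^{-n})$.

## References

[1] T. Başar. "Relaxation techniques and asynchronous algorithms for on-line computation of non-cooperative equilibria". In: *J. Econ. Dyn. Control* 11 (1987), pp. 531–549.

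[2] F. Caruso, M. C. Ceparano, and J. Morgan. "Uniqueness of Nash equilibrium in continuous two-player weighted potential games". In: *J. Math. Anal. Appl.* 459 (2018), pp. 1208–1221.

[3] F. Caruso, M. C. Ceparano, and J. Morgan. *An Adjustment Process-based Algorithm with Error Bounds for Approximating a Nash Equilibrium*. CSEF Working Paper 502, version of March 2020. For the journal version, see [6].

[4] F. Caruso, M. C. Ceparano, and J. Morgan. *Best Response Algorithms in Ratio-bounded Games: Convergence of Affine Relaxations to Nash Equilibria*. CSEF Working Paper 593, 2020.

[5] F. Caruso, M. C. Ceparano, and J. Morgan. *A Local Variation Method for Bilevel Nash Equilibrium Problems*. CSEF Working Paper 620, 2021.

[6] F. Caruso, M. C. Ceparano, and J. Morgan. "An inverse-adjusted best response algorithm for Nash equilibria". In: *SIAM J. Optim.* 30 (2020), pp. 1638–1663.

[7] F. L. Chernous'ko. "A local variation method for the numerical solution of variational problems". In: *USSR Comput. Math. Math. Phys.* 5 (1965), pp. 234–242.

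[8] Y. Cherruault. "Une méthode directe de minimisation et applications". In: *Rev. Fr. Inform. Rech. Oper.* 2 (1968), pp. 31–52.

[9] Y. Cherruault and P. Loridan. "Méthodes pour la recherche de points de selle". In: *J. Math. Anal. Appl.* 42 (1973), pp. 522–535.

[10] T. G. Kolda, R. M. Lewis, and V. Torczon. "Optimization by direct search: new perspectives on some classical and modern methods". In: *SIAM Rev.* 45 (2003), pp. 385–482.

[11] S. Li and T. Başar. "Distributed algorithms for the computation of noncooperative equilibria". In: *Automatica* 23 (1987), pp. 523–533.

[12] J. Morgan. "Méthode directe de recherche du point de selle d'une fonctionnelle convexe-concave et application aux problèmes variationnels elliptiques avec deux contrôles antagonistes". In: *Int. J. Comput. Math.* 4 (1974), pp. 143–175.

[13] A. M. Ostrowski. "The round-off stability of iterations". In: *Z. Angew. Math. Mech.* 47 (1967), pp. 77–81.

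[14] M. Rabbani, N. Mojahed, and S. Nazari. *Asymmetric Nash Seeking via Best-Response Maps: Global Linear Convergence and Robustness to Inexact Reaction Models*. 2026. arXiv:2603.17058.

[15] E. H. Zarantonello. *Solving Functional Equations by Contractive Averaging*. Tech. Rep. 160. Mathematics Research Center, University of Wisconsin, 1960.
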